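# PIXEL NOISE MAKES PRUNED UNBALANCED OPTIMAL TRANSPORT LOCAL ON IMAGES, BUT NOT ALWAYS ON VOLUMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when pruned, unregularized Unbalanced Optimal Transport on a grid can be solved from local information. We fix a translation-invariant cost, a pruning radius, and a Kullback–Leibler or power penalty of exponent at most two. The nonzero intensities are bounded above and below and carry independent continuous noise, with densities bounded above and below on their supporting intervals. In dimension two, at every fixed noise level and for arbitrary underlying images, each optimal marginal is determined *exactly* by a window whose radius has an exponential tail. Tiles with logarithmic halos therefore recover an exact optimal plan with high probability. For the quadratic penalty and costs with algebraic values, including the Euclidean distance, the quadratic growth constant is polylogarithmic in the number of pixels with high probability. The Main Diagonal Block method then reaches inverse-polynomial accuracy in polylogarithmically many block updates. The restriction to the plane is sharp. In every dimension at least three, we give instances with small noise in which data at distance $r$ change a marginal by order $1/r$.

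## 1 INTRODUCTION

Unbalanced Optimal Transport (UOT) compares positive measures by charging both for moving mass and for deviating from prescribed marginals (Liero et al., 2018). The *Prune and Split* approach (Anonymous, 2027) keeps only the arcs of cost at most $T$. On this set $\mathcal E_{c,T}$ it solves the T-Sparse UOT (TSUOT) problem

$$\min_{\pi\ge0}\ \mathrm{UT}(\pi),\qquad \mathrm{UT}(\pi)=\sum_{(i,j)\in\mathcal E_{c,T}}c_{ij}\pi_{ij}+\rho\Big(\mathrm D_\phi(\pi^{(1)}|\mu)+\mathrm D_\phi(\pi^{(2)}|\nu)\Big).\tag{1}$$

Its solver, the Main Diagonal Block (MDB) method, updates one matching of arcs at a time. The matching is chosen at random (R-MDB) or greedily (GS-MDB).

Pruning makes each update cheap, but it does not explain why few updates should suffice. The linear rate proved for MDB depends on a quadratic growth constant $\tilde\mu$, whose dependence on the image size is left open. Long chains of short arcs can couple distant pixels, and information moves along them only one arc per update. Yet the reported running times grow roughly in proportion to the number of pixels. The same work also splits large point clouds into independent tiles with halos, which presupposes that distant data do not matter.

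We show that on images any fixed amount of pixel noise removes these long-range couplings, while on volumes it need not.

### 1.1 Related Works

Exponential decay of sensitivity is known for strongly convex network costs on expanders (Rebeschini & Tatikonda, 2019) and under uniform second-order conditions (Shin et al., 2022). Problem (1) is linear along cycles, and a grid has many cycles of zero alternating cost. Results for random decision networks (Gamarnik et al., 2014) and matchings (Lam & Sen, 2025) randomize the interactions or edge weights, whereas our ground cost is never perturbed. Medina et al. (2024) analyze iterative domain decomposition for entropic UOT, and Agazzotti et al. (2026) develop a network simplex method for UOT. General flow algorithms run in almost-linear time (Chen et al., 2022), but they are global and give no rate for MDB.

The closest results concern the random field Ising model, whose critical dimension is two (Imry & Ma, 1975; Aizenman & Wehr, 1990). In that dimension, Aizenman & Peled (2019) prove power-law decay for homogeneous finite-range interactions. Ding & Xia (2021) and Aizenman et al. (2020) prove exponential decay for the nearest-neighbor model, using planar crossing arguments and lattice symmetries. Those arguments do not apply here, since the transport graph is not planar and the images are arbitrary.

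We borrow four ideas for the planar theorem:

- the surface tension inequality of Aizenman & Peled (2019);
- the comparison of disagreement sets under a shifted field, from Ding & Xia (2021);
- the lifting of potentials to cuts (Ahuja et al., 2004);
- the accumulation of energy over scales in planar matching (Ajtai et al., 1984).

Our counterexample adapts the Peierls argument of Ding & Zhuang (2024), generalized by Chen et al. (2025), using the shift map of Dobrushin (1968).

### 1.2 Our Contribution

First, we prove exact exponential locality of (1) for noisy images in the sense of Definition 1 (Theorem 1). The new ingredient is a variational argument, Lemma 4, which needs neither planarity nor homogeneity.

Second, for the quadratic penalty and algebraic costs, we bound $\tilde\mu$ by a power of the logarithm of the number of pixels, with high probability (Theorem 2). This gives MDB a near-linear total complexity at high accuracy.

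Third, we show that locality and fast convergence of R-MDB can fail in dimension at least three, and in the plane without noise (Theorem 3).

Proofs are collected in Appendix A.

## 2 PRELIMINARIES AND MODEL DESCRIPTION

Let $X=\{1,\dots,n\}^d$ with $n\ge2$, and let $N=n^d$. The cost is $c_{ij}=c(y_j-x_i)$, where $c(v)\ge\|v\|_\infty$ on $\mathbb Z^d$. This covers all $\ell_q$ norms and their squares. Arcs have $\ell_\infty$-length at most $T$, and we round $T$ up when using it as a length. We write $B_r(x)$ for the $\ell_\infty$ ball. The penalty is

$$\phi(a)=\frac{a^p-p(a-1)-1}{p(p-1)}\quad(1<p\le2),\qquad \phi(a)=a\log a-a+1\quad(p=1).$$

Each pixel carries two *sites*: a source, with sign $\chi_z=1$ and mass $m_z=\mu_z$, and a target, with sign $\chi_z=-1$ and mass $m_z=\nu_z$. The marginal of $\pi$ at $z$ is $\pi_z$. Sites of zero mass carry no transport.

**Definition 1 (Noisy pair)** *The pair $(\mu,\nu)$ is $\Theta$-noisy if the masses are independent and each is either identically zero or has a density supported on an interval in $[1/\Theta,\Theta]$, with values in $[1/\Theta,\Theta]$ on that interval.*

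The laws may vary arbitrarily between sites. For example, take two images with intensities in $\{0\}\cup[1,255]$ and add uniform noise on $[-\sigma,\sigma]$ to the nonzero pixels, for any $0<\sigma\le1/2$. Constants $C,c_0>0$ may change between lines and depend only on $c,T,\rho,p,\Theta$.

**Potentials.** By strict convexity, the ratios $a_z=\pi_z/m_z$ are the same for all optimal plans. Set

$$\psi(t)=\min_{a\ge0}\{at+\rho\phi(a)\},\qquad u_z=-\chi_z\rho\,\phi'(a_z),$$

and $u_z=-\chi_z\infty$ if $m_z=0$. Then $\psi'(t)=(1-(p-1)t/\rho)_+^{1/(p-1)}$, or $e^{-t/\rho}$ when $p=1$. The optimality conditions on sites of positive mass are

$$u_i\le u_j+c_{ij},\quad\text{with equality if }\pi_{ij}>0,\qquad \pi_z=m_z\psi'(\chi_zu_z).\tag{2}$$

A vector $v$ is *feasible* if $v_i\le v_j+c_{ij}$ on all arcs. The optimal value $V(m)$ is continuous, and duality gives

$$V(m)=\max_{v\text{ feasible}}H_m(v),\quad H_m(v)=\sum_{m_z>0}m_z\psi(\chi_zv_z),\quad \frac{\partial V}{\partial m_z}=\psi(\chi_zu_z)\ \ (m_z>0).\tag{3}$$

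Arcs with $\psi'(c_{ij}/2)=0$ never carry optimal mass. We discard them, then the sites of identically zero mass, then the isolated sites. Let $a_0>0$ be the least positive value of $\psi'(c(v)/2)$ with $c(v)\le T$. By (2), an arc between sites of positive mass has an endpoint with $a_z\ge a_0$.

A site with $a_z>1$ exchanges mass only with sites of ratio at most one. Hence $a_z\le C$ whenever the positive masses lie in $[1/\Theta,\Theta]$. Potentials are then bounded at both ends of every arc between sites of positive mass.

The *slack* of an arc is $\delta_{ij}=c_{ij}-u_i+u_j$. A *cluster* is a connected component formed by the arcs of zero slack.

Write $m\preceq m'$ if $\chi_zm_z\le\chi_zm'_z$ at every site.

**Lemma 1** *Let $u,u'$ be the potentials of $m,m'$, and let $s\ge0$. Every connected component of $\{z:u_z>u'_z+s\}$ contains a site with $\chi_zm_z>\chi_zm'_z$. In particular, $m\preceq m'$ implies $u\le u'$.*

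**Lemma 2** *Along a segment of mass vectors, $u_z$ is continuous and piecewise $C^1$ whenever $z$ and one of its neighbors keep positive mass. If only $m_y>0$ varies, then at all but finitely many values,*

$$\chi_y\frac{\partial u_z}{\partial m_y}=\frac{\rho\,a_y}{\sum_{w\in\mathcal K}m_wa_w^{2-p}}\tag{4}$$

*when $a_y>0$ and $z$ belongs to the cluster $\mathcal K$ of $y$. In all other cases the derivative is zero.*

For a region $\Lambda$, define two *crops*,

$$m^{\Lambda,+}=(\mu,\nu\mathbf 1_\Lambda),\qquad m^{\Lambda,-}=(\mu\mathbf 1_\Lambda,\nu).$$

On $\Lambda$, their potentials depend only on the masses within distance $T$ of $\Lambda$. Lemma 1 gives

$$u^{\Lambda,-}\le u\le u^{\Lambda,+},\tag{5}$$

and these bounds tighten as $\Lambda$ grows. They also enclose the potentials obtained by cropping both measures to any region containing $\Lambda$.

**Definition 2 (Locality radius)** *The radius $r_z$ is the least $r$ for which the two crops to $B_r(z)$ have the same potential at $z$.*

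By (5), agreement of the two crops certifies the exact optimal marginal at $z$.

## 3 LOCALITY ON IMAGES

### 3.1 Exact Solutions from Small Windows

**Theorem 1** *Let $d=2$ and $1\le p\le2$, and let $(\mu,\nu)$ be $\Theta$-noisy. There are $C,\delta_0>0$, depending only on $c,T,\rho,p,\Theta$, such that for every site $z$ and every $t\ge0$,*

$$\mathbb P(r_z>t)+\mathbb P(|\mathcal N_z|>t)\le Ce^{-t/C}.$$

*Here $\mathcal N_z$ is the connected component of $z$ formed by the arcs of slack at most $\delta_0$.*

The proof studies the disagreement between the two crops, which supports a flow of bounded energy. In the plane, the mean noise in a square of side $r$ fluctuates by order $1/r$. If the disagreement survived such a fluctuation, the flow would have to change by order one, and this costs energy at scale $r$. Bounded energy cannot pay for this at all scales. So at some scale the disagreement is unstable, which lets us separate the inside of an annulus from its outside at small cost.

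**Corollary 1** *Under the assumptions of Theorem 1, the following hold.*

*(i) Partition $X$ into tiles, enlarge each by a halo of width $C\log N$, and solve (1) independently on the enlarged tiles. With probability at least $1-1/N$, every cluster meeting a tile is also a cluster of that tile's problem. Taking the plan on each cluster from any one tile that it meets gives an exact optimal plan.*

*(ii) An optimal plan can always be found and certified by solving subproblems of (1) whose sizes $n_1,n_2,\dots$ satisfy $\mathbb E\sum_l n_l^k=O(N)$ for every fixed $k$.*

### 3.2 The Complexity of the MDB Method

Write $\Delta\mathrm{UT}(\pi)=\mathrm{UT}(\pi)-V(m)$, and let $\Pi^\star$ be the set of optimal plans.

**Theorem 2** *Let $d=2$ and $p=2$, let $(\mu,\nu)$ be $\Theta$-noisy, and let $c$ take algebraic values. With probability at least $1-1/N$, every plan $\pi\geq0$ on $\mathcal E_{c,T}$ satisfies*

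$$\min_{\pi'\in\Pi^\star}\|\pi-\pi'\|_2^2\le C(\log N)^C\,\Delta\mathrm{UT}(\pi).$$

*On this event, for $0<\varepsilon<1$, MDB started at zero with one block per displacement reaches gap $\varepsilon$ in $O((\log N)^C\log(N/\varepsilon))$ block updates. For R-MDB, the gap is averaged over the block choices.*

Each update costs $O(N)$ arithmetic operations.

## 4 FAILURE OF LOCALITY ON VOLUMES

Call a point even or odd according to the sum of its coordinates. The *checkerboard pair* puts $\mu$ on the even points and $\nu$ on the odd points, with independent masses uniform on $[1-\sigma,1+\sigma]$. For $0<\sigma<1$, this pair and its crops satisfy Definition 1.

**Theorem 3** *Let $d\ge3$, $c=\ell_2$, $T=1$, $\rho\ge1$ and $1\le p\le2$. There are $\sigma_0,c_1>0$ such that the checkerboard pair with $\sigma\le\sigma_0$ has the following property. If $o$ is odd, $r\ge1$ and $B_{r+1}(o)\subset X$, then with probability at least $9/10$ the optimal marginals at $o$ of the two crops to $B_r(o)$ differ by at least $c_1/r$. For $\sigma=0$, this holds deterministically in every dimension.*

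The two crops coincide on $B_r(o)$. Run R-MDB on both from zero, with the same fixed step constant and the same block choices. For $t<r$, the two iterates have the same marginal at $o$. When $p=2$, identity (14) below shows that at least one run has gap $\Omega(r^{-2})$. Thus R-MDB can need $\Omega(n)$ updates to reach accuracy of order $n^{-2}$, in contrast with Theorem 2.

## 5 CONCLUSION AND LIMITATIONS

Two is the largest dimension in which every fixed level of pixel noise forces pruned UOT to be local. In that dimension, locality justifies tiling and controls the constant left open in the convergence theory of MDB.

**Limitations:** The cost, $T$ and $\rho$ are fixed in pixel units as $n$ grows. The constants are not estimated and may be very large for weak noise, so the results are asymptotic. Discrete and correlated noise are not covered. Theorem 3 exhibits particular volumes and does not assert that all volumes are nonlocal.

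## A TECHNICAL APPENDIX

### A.1 PROOFS OF THE PRELIMINARY LEMMAS

**Proof 1 (Proof of Lemma 1)** Suppose that $m\preceq m'$ throughout a component $U$. By our convention for zero masses, both mass vectors are positive on $U$. Let $\pi,\pi'$ be optimal plans.

By (2), an arc used by $\pi$ that ends in $U$ also starts in $U$. Likewise, an arc used by $\pi'$ that starts in $U$ also ends in $U$. Hence

$$\sum_U\chi_z\pi_z\ge0\ge\sum_U\chi_z\pi'_z.$$

But $u_z>u'_z$ and $\chi_zm_z\le\chi_zm'_z$ give $\chi_z\pi_z<\chi_z\pi'_z$ at every site of $U$, a contradiction. ∎

**Proof 2 (Proof of Lemma 2)** Optimal plans are locally bounded, and (2) passes to limits. Uniqueness of the marginals then gives continuity. Conditions (2) are definable in the real exponential field, which is o-minimal (Wilkie, 1996). Definable functions of one variable are $C^1$ off a finite set (van den Dries, 1998).

At a point of differentiability, a zero slack is at its minimum, so its derivative vanishes. All potentials in a cluster $\mathcal K$ therefore have the same derivative. Arcs leaving $\mathcal K$ keep positive slack nearby, so

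$$\sum_{w\in\mathcal K}\chi_wm_w\psi'(\chi_wu_w)=0$$

in a neighborhood. Differentiating, with $\psi''=-(\psi')^{2-p}/\rho$, proves the claim when $|\mathcal K|>1$. A singleton cluster has zero marginal nearby, so its potential is constant. ∎

### A.2 DECAY FASTER THAN EVERY POWER

In this subsection $d=2$. Write $\chi_zm_z=\Gamma_z(g_z)$, where the $g_z$ are independent standard Gaussians and $\Gamma_z$ is increasing. With $\varphi$ the Gaussian density, Definition 1 gives $\varphi/\Theta\le\Gamma'_z\le\Theta\varphi$. Absent sites of $\mathbb Z^2$ receive dummy Gaussians.

Define

$$b(z,s)=m_z\psi'(\chi_zs),\qquad Y_z(v',v)=\int\mathbf 1\{v'_z<s<v_z\}\,b(z,s)\,ds,$$

$$D_z^\Lambda=Y_z(u^{\Lambda,-},u^{\Lambda,+}),\qquad F^\Lambda=V(m^{\Lambda,+})-V(m^{\Lambda,-}).$$

For $z\in\Lambda$, the *disagreement* $D^\Lambda_z$ lies in $[0,C]$ and decreases as $\Lambda$ grows. By (3),

$$\partial F^\Lambda/\partial g_z=\Gamma'_z(g_z)\,D^\Lambda_z/m_z.\tag{6}$$

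**Proposition 1** *For every $A>0$, we have $\mathbb E D_z^{B_R(z)}\le C_AR^{-A}$, uniformly over sites and $\Theta$-noisy pairs.*

Fix a center and a large $R$, and omit the center from the notation for balls.

Call a site *good* if $|g_z|\le\beta$. Let $\mathcal G$ be the event that every connected set $U\subset B_{6R}$ of at least $\log^2R$ sites contains $|U|/2$ arcs with two good endpoints. Degrees are bounded, so there are at most $CR^2C^k$ connected sets of size $k$. By considering a spanning tree, failure requires a fixed fraction of the sites of such a set to be bad. A union bound therefore gives, for a large constant $\beta$,

$$\mathbb P(\mathcal G^c)\le CR^2e^{-\log^2R}.$$

**Lemma 3** *Let $B$ be a square whose $2T\log^2R$-neighborhood $B^+$ lies in $B_{6R}$. Let $m,m'$ have their positive entries in $[1/\Theta,\Theta]$. Suppose that, at all retained sites within distance $T$ of $B^+$, both are positive and $m\preceq m'$. Then on $\mathcal G$,*

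$$\sum_{z\in B}Y_z(u',u)\le C\sum_{z\in B^+\text{ good}}Y_z(u',u).$$

**Proof 3 (Proof of Lemma 3)** Put $\Delta_z=(u_z-u'_z)_+$, so that $Y_z\le C\Delta_z$.

Consider an arc $(i,j)$ with $\Delta_i,\Delta_j>0$. By feasibility, either the midpoint of $(u'_i,u_i)$ is at most $c_{ij}/2$, or the midpoint of $(u'_j,u_j)$ is at least $-c_{ij}/2$. Thus $b\ge a_0/\Theta$ on half of one of these intervals, and

$$Y_i+Y_j\ge c_0\min(\Delta_i,\Delta_j).$$

By Lemma 1, each component of $\{\Delta>s\}\cap B^+$ that meets $B$ has at least $\log^2R$ sites. On $\mathcal G$, the number of $z\in B$ with $\Delta_z>s$ is therefore at most twice the number of arcs in $B^+$ with good endpoints and $\min(\Delta_i,\Delta_j)>s$. Integrating over $s>0$ proves the claim. ∎

Set

$$\mathcal A=B_{6R}\setminus B_R,\qquad W=B_{5R}\setminus B_{2R},\qquad M=\mathbb E\sum_{z\in W}D_z^{\mathcal A}.$$

Let $V^{\pm\pm}$ denote the optimal values after deleting targets ($+$) or sources ($-$). The first sign refers to the outside of $B_{6R}$ and the second to $B_R$. The *surface tension* is

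$$\Phi=V^{++}+V^{--}-V^{+-}-V^{-+}.$$

**Lemma 4** *For all $\varepsilon,A>0$ and all $R$ large enough, uniformly over $\Theta$-noisy pairs,*

$$R\,\mathbb E\Phi\le\varepsilon M+R^{-A}.$$

**Proof 4 (Proof of Lemma 4)** Assume $\varepsilon<1$, and write $u^\pm=u^{\mathcal A,\pm}$ and $D_z=D_z^{\mathcal A}$. We choose parameters $t_0,\theta,L$, in that order, before taking $R$ large. The constants $C,c_0$ do not depend on them.

***Part 1: flows.*** Let

$$\mathcal D=\{(z,s):u^-_z<s<u^+_z\},$$

with counting measure in $z$ and Lebesgue measure in $s$. For each arc $(i,j)$ meeting $W$ and each $s$, a *lifted edge* $e$ joins $(i,s)$ to $(j,s-c_{ij})$. Let $\kappa(e)$ be the smaller value of $b$ at its two ends.

A *flow* is a measurable function $f\ge0$ on lifted edges that vanishes unless both ends lie in $\mathcal D$. Its defect density on $\mathcal D$ over $W$ is

$$q(z,s)=\Big|\sum_{e\ni(z,s)}f(e)-b(z,s)\Big|.$$

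Put $\mathrm{en}(f)=\int f^2/\kappa$ and $\mathrm{def}(f)=\int q$. Taking the infimum over flows that depend measurably on the noise, define

$$\mathcal J(\lambda)=\inf_f\ \mathbb E\big[\mathrm{en}(f)+\lambda\,\mathrm{def}(f)\big].$$

This function is nonnegative and nondecreasing. We claim that $\mathcal J\le M$.

Interpolate linearly from $m^{\mathcal A,-}$ to $m^{\mathcal A,+}$. Let $u^\tau$ be the potentials and $\pi^\tau$ the optimal plan of least norm. By Lemmas 1 and 2, for each site $z$ in or adjacent to $W$, all but finitely many $s\in(u_z^-,u_z^+)$ are attained at a unique time $\tau(z,s)$. We may also require that the potentials are differentiable at this time and that $\dot u_z>0$.

On the edge leaving $(i,s)$ along $(i,j)$, set $f=\pi_{ij}^{\tau(i,s)}$. Whenever $\pi_{ij}^\tau>0$ at a time of differentiability, we have $u_i^\tau=u_j^\tau+c_{ij}$ and $\dot u_i=\dot u_j$. Defining $f$ from the target end therefore gives the same flow almost everywhere. By (2), its defect is zero. Hence $f\le\kappa$ and $\mathrm{en}(f)\le\int f\le\sum_WD_z$, which proves the claim.

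***Part 2: choice of a scale.*** Consider the $k\asymp\log R$ powers of two $r\in[R^{1/4},R^{1/2}]$. A *core* $Q^\circ$ is a square of the grid $r\mathbb Z^2$ contained in $B_{4R}\setminus B_{3R}$. Its *box* $Q$ is the concentric square of side $3r$. Let

$$Z_Q=(18r^2)^{-1/2}\sum_{z\in Q}g_z,$$

and call $Q$ *active* if $|Z_Q|\le t_0$.

Fix a site. The variables $Z_Q$ whose cores contain it have covariance at most $r/r'$ at scales $r\le r'$. Their covariance matrix thus has norm at most $3$, so $\mathbb E\exp(\sum Z_Q^2/12)\le2^{k/2}$. For $t_0$ large in terms of $\varepsilon$ and $A$, the probability that more than $\varepsilon k$ of these boxes are inactive is at most $R^{-A-3}$.

Since $D_z\le C$, Markov's inequality shows that at least two thirds of the scales satisfy

$$\mathbb E\sum_{Q\text{ inactive}}\ \sum_{z\in Q^\circ}D_z\le3(\varepsilon M+R^{-A}).\tag{7}$$

Let $L$ be a power of two. Telescoping gives

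$$\sum_r\big[\mathcal J(Lr)-\mathcal J(r/L)\big]\le2M\log_2L.$$

For large $R$, we can therefore fix a scale satisfying both (7) and $\mathcal J(Lr)-\mathcal J(r/L)\le M/L$. Choose $f$ within $M/L$ of the infimum $\mathcal J(Lr)$. Then

$$\mathbb E\,\mathrm{def}(f)\le\frac{2M}{Lr},\qquad \mathbb E\,\mathrm{en}(f)\le\mathcal J(r/L)+\frac{2M}L.\tag{8}$$

***Part 3: instability.*** Set $\theta=\varepsilon\varphi(t_0+1)$. For an active box, let $S_Q$ add a common amount $h$ to all $g_z$ with $z\in Q$, chosen so that the Gaussian distribution function of $Z_Q$ increases by $\theta$. Then $\theta/(5r)\le h\le1/r$. The map $S_Q$ is injective and preserves measure from the event that $Q$ is active onto its image.

Primes denote evaluation at $S_Qg$, and sums over $Q$ in this part run over active boxes. By Lemma 1,

$$\mathcal C:=\mathcal D\cap\mathcal D'=\{(z,s):u'^-_z<s<u_z^+\}.$$

Let $\omega=f'-f$ on edges with both ends in $\mathcal C$, and $\omega=0$ elsewhere. Put $\operatorname{div}\omega(z,s)=\chi_z\sum_{e\ni(z,s)}\omega(e)$.

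If only the source end of an edge lies in $\mathcal C$, feasibility of $u^+$ forces its target end to lie at or below $u'^-$. Then $f'=0$ on that edge. If only the target end lies in $\mathcal C$, feasibility of $u'^-$ forces its source end to lie at or above $u^+$, so $f=0$. In both cases $\chi_z(f'-f)\le0$ at the end in $\mathcal C$. Since $\chi_z(b'-b)\ge0$, we obtain on $\mathcal C$ over $Q$

$$\operatorname{div}\omega\ge|b'-b|-q-q'.\tag{9}$$

Choose a cutoff $\zeta$ with values in $[0,1]$ and Lipschitz constant $C/r$. It equals one within distance $r/3$ of $Q^\circ$ and vanishes within distance $2T$ of the complement of $Q$. Write $\zeta_e$ for its mean at the two ends of $e$, and set

$$P_Q=\int_Q(q+q')+\frac1r\int_{\mathcal C\cap Q}(b+b').$$

Measure preservation and (8) give $\mathbb E\sum_QP_Q\le CM/r$. Summing flows at vertices gives $\int_Q|\omega|\le rP_Q$. By (9) and summation by parts,

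$$\int\zeta|\operatorname{div}\omega|\le\int(\zeta_i-\zeta_j)\,\omega+2\int_Q(q+q')\le CP_Q.\tag{10}$$

Split the boxes into nine families of disjoint boxes. For each family, form two competing random flows:

- the first replaces $f$ at $g$ by $f+\zeta_e\omega/2$, in each active box;
- the second replaces $f'$ at $S_Qg$ by $f'-\zeta_e\omega/2$, in the box $Q$.

Both are nonnegative, and changes in different boxes affect disjoint edges. By (10), each change adds at most $CP_Q$ to the defect.

Since $\kappa'/\kappa=1+O(1/r)$, the two energy changes on an edge sum to at most

$$-\frac{\zeta_e\omega^2}{2\kappa}+\frac Cr\Big(\frac{f^2}\kappa+\frac{f'^2}{\kappa'}\Big).$$

Test $\mathcal J(r/L)$ with both competitors and use measure preservation. With the sum restricted to one family,

$$2\mathcal J(r/L)\le2\,\mathbb E\,\mathrm{en}(f)-\frac12\,\mathbb E\sum_Q\int\frac{\zeta_e\omega^2}\kappa+\frac{CM}r+\frac{CM}L.$$

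For $r\ge L$, (8) now gives $\mathbb E\sum_Q\int\zeta_e\omega^2/\kappa\le CM/L$. The integral of $\kappa$ over edges with both ends in $\mathcal D$ has expectation at most $CM$. By Cauchy–Schwarz,

$$\mathbb E\sum_Q\int\zeta_e|\omega|\le CM/\sqrt L.$$

Multiplying (9) by $\zeta^2$ and summing by parts yields

$$\int_{\mathcal C}\zeta^2|b'-b|\le\frac Cr\int\zeta_e|\omega|+\int_Q(q+q').$$

At good sites, $|b'-b|\ge c_0\theta b/r$. Lemma 3 and (8) therefore give

$$\mathbb E\sum_{Q\text{ active}}\ \sum_{z\in Q^\circ}Y_z(u'^-,u^+)\le\frac{CM}{\theta\sqrt L}+R^{-A}.\tag{11}$$

***Part 4: cutting the annulus.*** Let $H^\pm$ be the dual objectives of the two crops to $\mathcal A$. For feasible $v$, put $\mathrm{loss}(v)=V^{--}-H^-(v)\ge0$. Set $v^Q=u'^-\wedge u^+$ if $Q$ is active, and $v^Q=u^-$ otherwise.

For an active box, a site-by-site comparison gives

$$H^-(u'^-\wedge u^+)+H'^+(u'^-\vee u^+)\ge H'^-(u'^-)+H^+(u^+).$$

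Indeed, $u'^-\le u^+$ outside $\mathcal A$, while the shift increases the signed masses inside. Consequently,

$$\mathrm{loss}(v^Q)\le F^{\mathcal A}(S_Qg)-F^{\mathcal A}(g).$$

Integrate (6) along the shift. Each value of $Z_Q$ is crossed with probability at most $\theta$, and only values in $[-t_0-1,t_0+1]$ are crossed. Hence

$$\mathbb E\sum_Q\mathrm{loss}(v^Q)\le\frac{C\theta M}{r\,\varphi(t_0+1)}=\frac{C\varepsilon M}r.\tag{12}$$

Take a square ring of cores surrounding $B_R$, and let $v$ be the pointwise maximum of their vectors $v^Q$. Then $v$ is feasible and $v\le u^+$. Feasibility is preserved by $\vee$ and $\wedge$, and $H^-$ is a sum over sites. The loss is therefore subadditive under $\vee$, so $\mathrm{loss}(v)\le\sum_Q\mathrm{loss}(v^Q)$.

The ring contains $\lfloor r/T\rfloor$ disjoint square frames of width $T$. Given a frame, define two vectors. The first equals $u^+$ outside the frame and $v$ inside it, and the second does the reverse. On the frame, both use $v$ at sources and $u^+$ at targets. No arc jumps over the frame, so both vectors are feasible. Using them in (3) for $V^{+-}$ and $V^{-+}$ gives

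$$\Phi\le\mathrm{loss}(v)+\sum_{z\in\text{frame}}Y_z(v,u^+).$$

Average over the frames and over at least $R/(2r)$ disjoint rings. From (7), (11) and (12),

$$R\,\mathbb E\Phi\le C\Big(\varepsilon M+\frac M{\theta\sqrt L}+R^{-A}\Big).$$

Take $L\ge(\varepsilon\theta)^{-2}$. Since $\varepsilon$ and $A$ were arbitrary, the lemma follows. ∎

**Proof 5 (Proof of Proposition 1)** Let $F=F^{B_{6R}}$. By (3) and Lemma 1, $F$ increases with the signed masses in $B_R$. Thus

$$F^-:=V^{+-}-V^{--}\le F\le V^{++}-V^{-+}=F^-+\Phi.$$

Neither bound depends on the noise in $B_{R/2}$. The remaining sites there are isolated, and their contributions cancel.

Let $Z$ be the normalized sum of the Gaussians in $B_{R/2}$. It is independent of $F^-$ and $\Phi$. By (6) and Gaussian integration by parts,

$$\mathbb E\sum_{z\in B_{R/2}\text{ good}}D_z^{B_{6R}}\le CR\,\mathbb E[Z(F-F^-)]\le CR\,\mathbb E\Phi.\tag{13}$$

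Let $\alpha(R)$ be the supremum of $\mathbb E\sum_{z\in B_{R/4}}D_z^{B_{6R}}$ over all centers and $\Theta$-noisy pairs. Cover $W$ by a bounded number of balls $B_{R/48}(x)$ with $x\in W$. Since $B_{R/2}(x)\subset\mathcal A$, we have $M\le C\alpha(R/12)$.

Lemmas 3 and 4, together with (13), now give for every $A$ and all large $R$

$$\alpha(R)\le\tfrac12\,12^{-A}\,\alpha(R/12)+R^{-A}.$$

Since $\alpha(R)\le C(1+R)^2$, induction shows that $R^A\alpha(R)$ is bounded. ∎

### A.3 PROOFS OF THE MAIN RESULTS

**Proof 6 (Proof of Theorem 1)** Fix a site $x$ and a large integer $\ell$. Let $u^\pm$ correspond to the crops to $B_{4\ell}(x)$, and let $\mathcal K$ be the cluster of $x$ for $u^+$. Call $x$ *shielded* if:

- (a) $u_z^+-u_z^-\le\ell^{-20}$ on $B_{3\ell}(x)$;
- (b) $\mathcal K\subset B_{2\ell}(x)$;
- (c) every arc with exactly one end in $\mathcal K$ has slack greater than $2\ell^{-20}$ for $u^+$.

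***Part 1: shielding is likely.*** An interval of length $\Delta$ between admissible potentials has $b$-weight at least $c_0\Delta^{p/(p-1)}$, or $c_0\Delta$ when $p=1$. By Proposition 1 and Markov's inequality, the interval

$$I_z=\big[u_z^{B_\ell(z),-},\,u_z^{B_\ell(z),+}\big]$$

has length at most $\ell^{-20}$, except with probability $C\ell^{-20}$. So (a) fails with probability at most $C\ell^{-18}$.

Only $O(\ell^2)$ sites of the $+$ crop lie on arcs between positive masses. If $a_y\ge a_0$, then (4) is at least $c_0\ell^{-2}$.

If (b) fails, then $\mathcal K$ contains a site $y\notin B_{\ell+T}(x)$ with $a_y\ge a_0$. Fix such a candidate $y$ and condition on all other masses. As $m_y$ varies, $u_x^+$ is monotone and stays in $I_x$, which does not depend on $m_y$. The values of $m_y$ at which its derivative has magnitude at least $c_0\ell^{-2}$ thus have Lebesgue measure at most $C\ell^2|I_x|$. Summing over $y$, we see that (b) fails with probability at most $C\ell^{-16}$.

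For (c), fix an arc between positive masses and one of its endpoints $y$. By Lemma 2, its slack is monotone in $m_y$. The derivative has magnitude at least $c_0\ell^{-2}$ whenever $a_y\ge a_0$ and the endpoints lie in different clusters. The probability that this happens while the slack is at most $2\ell^{-20}$ is at most $C\ell^{-18}$.

Altogether, $x$ is unshielded with probability at most $C\ell^{-16}$.

***Part 2: shielding gives exactness.*** Suppose that $x$ is shielded. For every potential between $u^-$ and $u^+$, the arcs leaving $\mathcal K$ have slack greater than $\ell^{-20}$. The optimal plans of both crops therefore restrict to optimal plans of the problem on $\mathcal K$. Uniqueness of marginals gives $u^-=u^+$ on $\mathcal K$. With $\delta_0=\ell^{-20}$, we conclude that

$$r_x\le4\ell,\qquad\mathcal N_x\subset B_{2\ell}(x).$$

***Part 3: exponential tails.*** Tile the plane by squares of side $\ell$, and call a square bad if it contains an unshielded site. This has probability at most $C\ell^{-14}$ and depends only on the masses within distance $5\ell$.

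Let squares be adjacent when they share a side or a corner. There are at most $C^k$ connected sets of $k$ squares containing a given square. Each contains a fixed fraction of squares whose states are independent. Fixing $\ell$ large, a given square lies in a connected set of $k$ bad squares with probability at most $e^{-k}$.

If $r_x>t$, Lemma 1 gives a path from $x$ to the complement of $B_t(x)$ along which the two crops to $B_t(x)$ disagree. Every site of this path in $B_{t-4\ell}(x)$ is unshielded. If $|\mathcal N_x|>2(4\ell+1)^2$, then every site of $\mathcal N_x$ is unshielded. For large $t$, each event in the theorem thus requires a connected set of at least $t/C$ bad squares containing $x$. ∎

**Proof 7 (Proof of Corollary 1)** With probability at least $1-1/N$, all locality radii and cluster sizes are at most $t=C\log N$. Use halos of width $(T+1)t+T$. By (5), a tile's problem then has the true potentials on every cluster meeting the tile and on all neighbors of that cluster. It therefore has the same cluster, with the same marginals. The assembled plan satisfies (2), which proves (i).

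For (ii), double the window around each site until the two crops agree. This gives all potentials and clusters. Then solve (1) on each cluster. The moment bounds follow from Theorem 1. ∎

**Proof 8 (Proof of Theorem 2)** Fix an optimal plan $\pi^\star$. In this proof we restore the discarded arcs and isolated sites. Expanding the quadratic objective gives

$$\Delta\mathrm{UT}(\pi)=\sum_e\delta_e\pi_e+\frac\rho2\sum_z\frac{(\pi_z-\pi_z^\star)^2}{m_z}.\tag{14}$$

With probability at least $1-1/N$, all sets $\mathcal N_z$ have at most $t=C\log N$ sites. The arc costs belong to a fixed finite set of algebraic numbers. By Liouville's inequality, a nonzero signed sum of at most $t$ of them has absolute value at least $c_0t^{-C}$.

Choose $\delta_1=\min\{\delta_0,\,c_0t^{-C}/(2t)\}$. Let $E_1$ consist of the arcs retained in Section 2 whose slack is at most $\delta_1$. Around a simple cycle in $E_1$, the alternating sum of costs equals the alternating sum of slacks. Its absolute value is at most $t\delta_1$, so it vanishes. Every plan on $E_1$ with the marginals of $\pi^\star$ is therefore optimal.

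For $e=(i,j)\notin E_1$, we have $\pi_i^\star\le C\delta_e/\delta_1$. This is immediate for retained arcs, and discarded arcs satisfy $\delta_e\ge\rho(a_i+a_j)$. Since $\pi_e\le|\pi_i-\pi_i^\star|+\pi_i^\star$,

$$\pi_e^2\le(\pi_i-\pi_i^\star)^2+2\pi_i^\star\pi_e.$$

Let $\pi^1$ be the restriction of $\pi$ to $E_1$. By (14) and bounded degrees,

$$\|\pi-\pi^1\|_2^2+\sum_z(\pi_z^1-\pi_z^\star)^2\le C\delta_1^{-1}\Delta\mathrm{UT}(\pi).$$

Decompose the signed flow $\pi^\star-\pi^1$ into simple paths and cycles without cancellation. Adding only the paths to $\pi^1$ gives a nonnegative plan $\hat\pi$ on $E_1$ with the optimal marginals. On each component, an entry changes by at most the total marginal error of that component. Since a component has $O(t)$ arcs,

$$\|\hat\pi-\pi^1\|_2^2\le Ct^2\sum_z(\pi_z^1-\pi_z^\star)^2.$$

Hence $\tilde\mu\le Ct^2/\delta_1\le C(\log N)^C$.

Theorem 4 of Anonymous (2027) states that each update multiplies the gap, in expectation for R-MDB, by at most

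$$1-\frac1K\min\Big\{\frac12,\frac1{2L^\star\tilde\mu}\Big\}.$$

Here the number of blocks is $K\le(2T+1)^2$, and the block Lipschitz constant is $L^\star\le2\rho\Theta$. The initial gap is $O(N)$, so the iteration bound follows. ∎

**Proof 9 (Proof of Theorem 3)** Let $\mathcal U_k$ be the family of finite connected subsets of $\mathbb Z^d$ that contain a given point, have connected complement, and have at most $k$ boundary edges.

Fisher et al. (1984) show that, for $d\ge3$ and independent standard Gaussians, $\sup_U|\sum_Ug_z|/|\partial U|$ is almost surely finite over $\bigcup_k\mathcal U_k$. Gaussian concentration then gives $\mathbb E\sup_{\mathcal U_k}|\sum_Ug_z|\le Ck$. Also, $|U|\le k^{3/2}$ on $\mathcal U_k$.

As in Ding & Zhuang (2024), the sub-Gaussian comparison theorem (Talagrand, 2014) has the following consequence. Suppose that $\Xi_\emptyset=0$ and that each increment $\Xi_U-\Xi_{U'}$ is sub-Gaussian with parameter $C\sigma|U\triangle U'|^{1/2}$. Then, for any subfamily of $\mathcal U_k$,

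$$\mathbb P\Big(\sup_U|\Xi_U|>C\sigma(k+\lambda k^{3/4})\Big)\le2e^{-\lambda^2}.\tag{15}$$

***Part 1: independent sets.*** Consider the $+$ crop to $\Lambda=B_r(o)$. All arcs join nearest neighbors and have cost one. For a small constant $\gamma>0$, put

$$t=\frac12+\frac\gamma r,\qquad \vartheta(s)=\frac{\psi'(1-s)}{\psi'(s)}.$$

The function $\vartheta$ is increasing, and $\vartheta(t)=1+O(\gamma/r)$. Give even sites weight $m_z$ and odd sites weight $\vartheta(t)m_z$. By feasibility,

$$\mathcal I=\{i:u_i>t\}\cup\{j:u_j\le t-1\}$$

is an independent set with no odd site outside $\Lambda$.

It has the maximum weight $G(m)$ among such sets. Indeed, on a nontrivial cluster the source potentials share a value $s$. Dividing the plan by $\psi'(s)$ gives a flow with marginals $m_i$ and $\vartheta(s)m_j$. Hence the sources form a heaviest independent set of that cluster if $s>t$, and the targets do if $s\le t$. Singleton clusters of positive mass belong to $\mathcal I$, since $\rho\ge1$.

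***Part 2: the shift.*** Suppose that a fixed odd site $j\in\Lambda$ lies in $\mathcal I$. Take the odd sites of $\mathcal I$ together with their neighbors. Let $U\subset B_{r+1}(o)$ be the component of $j$ in this set, with its holes filled.

Each boundary edge of $U$ has an even inner end and an odd outer end, and neither lies in $\mathcal I$. In every coordinate direction, the number of maximal runs of $U$ therefore equals the excess of even over odd sites. This number is $|\partial U|/(2d)$.

Shift $\mathcal I\cap U$ by $e_1$, and add the first site of each run in direction $e_1$. The shifted sites remain in $U$, and the added sites are all even. An added site $z$ has no shifted neighbor, because $z-e_1\notin U$ has no neighbor in $\mathcal I\cap U$. The result is again an admissible independent set.

Let $m^U$ be obtained by moving the masses cyclically one step along each such run. Shifted sites keep their masses, and $|U|\le Cr|\partial U|$. For $\sigma\le1/4$ and small $\gamma$,

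$$\Xi_U:=G(m^U)-G(m)\ge(1-\sigma)\frac{|\partial U|}{2d}-\frac{C\gamma}r|U|\ge\frac{|\partial U|}{4d}.\tag{16}$$

The permutations associated with $U$ and $U'$ differ in at most $3|U\triangle U'|$ positions. Indeed, such a position lies in $U\triangle U'$, or follows a site of that set, or begins a run whose end is changed by a site of that set.

Condition on the remaining positions. Then $G(m^U)$ and $G(m^{U'})$ have the same law, and each mass affects either by at most $C\sigma$. The bounded differences inequality verifies the hypothesis of (15).

Apply (15) with $\lambda=k^{1/4}\sigma^{-1/2}$ and sum over $k$. For $\sigma_0$ small, (16) gives

$$\mathbb P(j\in\mathcal I)\le\sum_{k\ge1}2e^{-\sqrt k/\sigma}\le\frac1{10(2d+1)}.$$

If $\sigma=0$, then $\Xi_U=0$, and (16) is impossible in any dimension.

***Part 3: conclusion.*** Apply this bound to $o$ in the $+$ crop. With the parities exchanged, apply it to the $2d$ neighbors of $o$ in the $-$ crop. With probability at least $9/10$, we have $-u_o^+<1-t$, and $u_i^-<1-t$ at every neighbor $i$.

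In the $-$ crop, $o$ either has zero marginal or has an arc of zero slack. In both cases $-u_o^->t$. The two marginals at $o$ therefore differ by at least

$$m_o\big(\psi'(1-t)-\psi'(t)\big)\ge c_1/r.\qquad\blacksquare$$
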